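# Nested Halfspaces with a Polynomial Kernel: Lower Bounds under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai showed that Lipschitz nested halfspace functions on the unit ball are efficiently learnable, and noted that his algorithm can use a kernel. His guarantee then requires the target to be nested and Lipschitz on the whole unit ball of feature space. We ask what happens when this holds only at feature vectors that actually occur.

We take the polynomial kernel of even degree $d$, with inputs *uniform* on the $n$-dimensional ball. With $N=\binom{n+d}{d}$ features, $O(N/\epsilon^2)$ examples suffice for squared error $\epsilon$. Assuming that continuous LWE is hard, we show that for fixed $d$ no polynomial-time learner succeeds with $\mathrm{poly}(n)\,\epsilon^{-a}$ examples for any $a<(2d+2)/3$, even on 1-Lipschitz targets. For Lipschitz constant $1/\epsilon$ the threshold is $2d$. The hard targets depend on one direction, and we give an algorithm attaining both exponents on all such targets in the class. Unconditionally, for $d=n$ and $\epsilon\le(4n)^{-12}$, the statistical query complexity of the 1-Lipschitz class is $N^{\Theta(\log(1/\epsilon))}$.

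## 1 Introduction

Suppose we wish to predict the probability $f(x)$ that a machine fails, given $n$ sensor readings $x$. It may be reasonable to assume that $f$ changes gradually, and that for each risk level $t$ the region $\{f\le t\}$ has a simple description. We never observe $f(x)$, only whether each machine failed. This is the probabilistic-concept model of Kearns and Schapire [10].

Kalai [8] calls $f:X\to[0,1]$ a *nested halfspace function* (NHF) if every sublevel set is a halfspace of $X$. He learns $L$-Lipschitz NHFs on the unit ball $B$ efficiently, under any distribution, from $\mathrm{poly}(L,1/\epsilon)$ examples. He illustrates the richness of the class with a polynomial kernel, which allows curved level sets whose shapes change from one level to the next.

This paper shows that the curved version is much harder to learn, even when the inputs are known to be uniform.

### 1.1 NHFs with a polynomial kernel

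Let $\mathrm{NHF}_{L,d}$ consist of the $L$-Lipschitz functions $f:B\to[0,1]$ such that, for every $t$, some polynomial $q$ of degree at most $d$ satisfies
$$\{x\in B\mid f(x)\le t\}=\{x\in B\mid q(x)\le0\}.$$
Kalai's class is the case $d=1$. Let $\mathrm{Ridge}_{L,d}$ be the subclass of functions of the form $g(v\cdot x)$ with $\|v\|=1$. For even $d\ge2$ and $1\le L\le1/\epsilon$, put
$$S=\frac1\epsilon\left(\frac{L^2}{\epsilon}\right)^{(2d-1)/3}.$$
All three results below are for the uniform distribution on $B$.

**Result 1** *Assume that continuous LWE is hard. Fix an even $d$, a rational $\lambda\in[0,1]$ and $\zeta>0$, and let $L=\epsilon^{-\lambda}$. No polynomial-time algorithm learns $\mathrm{Ridge}_{L,d}$ from $\mathrm{poly}(n)\,S^{1-\zeta}$ examples.*

**Result 2** *For fixed even $d$, large $n$, $\epsilon\ge2^{-n}$ and $1\le L\le 1/\epsilon$, a polynomial-time algorithm learns $\mathrm{Ridge}_{L,d}$ from $\mathrm{poly}(n)\,S$ examples.*

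The exponent in Result 1 grows with $d$. So under the same assumption, no algorithm learns $\mathrm{NHF}_{1,d}$ for all $d$ in time $\mathrm{poly}(N,1/\epsilon)$, where $N=\binom{n+d}{d}$.

*Remark 1.* The obstacle is computational. Each target $f=\int_0^1I(f>t)\,dt$ is an average of indicators from a class of VC dimension at most $N$. The Rademacher complexity on $m$ examples is therefore $O(\sqrt{N/m})$, and least squares over the class learns from $O(N/\epsilon^2)$ examples.

*Remark 2.* The map $\Phi(x)=d^{-1/2}(x,x^{\otimes2},\dots,x^{\otimes d})$ sends $B$ into the unit ball of a space of dimension $N-1$. It shrinks distances by a factor of at most $\sqrt d$. Members of $\mathrm{NHF}_{1,d}$ are thus $\sqrt d$-Lipschitz NHFs, in Kalai's original sense, on $X=\Phi(B)$. Our lower bounds show that his theorem does not extend from the ball to this subset of it, even with a known distribution and polynomial dependence on the dimension.

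### 1.2 Statistical queries

For statistical query learners [9] we need no assumption.

**Result 3** *For even $d=n$ and $\epsilon\le(4n)^{-12}$, the statistical query complexity of $\mathrm{NHF}_{1,d}$ is $\epsilon^{-\Theta(n)}=N^{\Theta(\log(1/\epsilon))}$.*

The closest earlier work to Result 1 is that of Song, Zadik and Bruna [13], who derive the hardness of learning a periodic ridge function from continuous LWE. Diakonikolas et al. [6] and Tiegel [15] combine related distributions with polynomial features to prove hardness for noisy halfspaces. In those constructions, the number of oscillations along the hidden direction grows with the dimension. Our targets may cross each level only $d$ times. The new step is a way to erase every period except the central one without knowing the hidden direction.

Chen et al. [4] prove quasi-polynomial statistical query bounds for Massart noise, where only one sublevel set need be a halfspace. Damian et al. [5] relate vanishing moments of a Gaussian single-index model to statistical query and low-degree lower bounds. Vanishing moments drive our bounds too, but Result 1 covers all polynomial-time learners.

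## 2 Preliminaries: Learning under the Uniform Distribution

The table gives the exponent of $1/\epsilon$ in the number of examples for $\mathrm{Ridge}_{L,d}$, ignoring $\mathrm{poly}(n)$ factors. Optimality in the last two rows is conditional on Assumption 1 below.

| Learner | Exponent |
|---|---|
| Unlimited time, any $L$ | at most $2$ |
| Polynomial time, $L=1$ | $(2d+2)/3$ |
| Polynomial time, $L=1/\epsilon$ | $2d$ |

An example is a pair $(x,y)$ with $x$ uniform on $B\subset\mathbb R^n$, $y\in\{0,1\}$ and $\mathrm E[y|x]=f(x)$. An algorithm *learns* a class if, for every $f$ in it, it outputs with probability at least $2/3$ a hypothesis $h:B\to[0,1]$ with $\mathrm E(h-f)^2\le\epsilon$. *Polynomial time* means that the algorithm and $h$ run in time $\mathrm{poly}(n,1/\epsilon)$, where the polynomial may depend on $d$. Real numbers are given to polynomially many bits, and as usual we suppress rounding.

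Throughout, $n\ge2$ and $d\ge2$ is even. We write
$$\sigma=(\epsilon/L^2)^{1/3},\qquad\text{so that}\qquad 1/S=\epsilon\sigma^{2d-1}=L^2\sigma^{2d+2}.$$
For $1\le L\le1/\epsilon$ we have $\epsilon\le\sigma\le\epsilon^{1/3}$, $L\sigma\le1$ and $S\ge L^2/\epsilon^2$.

For a unit vector $v$, the density of $z=v\cdot x$ is $\rho(z)=c_n(1-z^2)^{(n-1)/2}$, where $1/2\le c_n\le\sqrt n$. We use the standard bounds
$$\rho(z)\ge 3/8\ \text{ for }|z|\le1/n,\qquad \Pr[|z|\ge t]\le(1-t^2)^{n/2}.\tag{1}$$

A function has at least $k$ *sign changes* if it takes strictly alternating signs at $k+1$ increasing points. If $g(v\cdot x)\in\mathrm{Ridge}_{L,d}$, then every $g-t$ has at most $d$ sign changes. To see this, restrict the polynomial $q$ to the line through $v$.

### 2.1 A wavelet

Let $\psi$ be the $(d-1)$st derivative of $(1-t^2)^d$ on $[-1,1]$ and zero elsewhere, scaled to have Lipschitz constant exactly 1. Ridge functions with such oscillating profiles are the ridgelets of Candès [3].

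**Lemma 1.** *The function $\psi$ has the following properties.*

*(a) It is odd, $\psi'(0)\ne0$, $|\psi|\le1/2$, and $\int\psi^2\ge\frac23(d+1)^{-6}$.*

*(b) $\int t^j\psi(t)\,dt=0$ for $0\le j\le d-2$.*

*(c) It consists of $d$ unimodal lobes of alternating sign. For every $c$, the function $\psi-c$ has at most $d$ sign changes, and $\{\psi\le c\}=\{q\le0\}$ for a polynomial $q$ of degree at most $d$.*

The proof is in the appendix.

### 2.2 Continuous LWE

A *planted* sample with secret unit vector $v$ and noise $\beta$ is a pair $(\omega,\phi)$ with
$$\omega\sim\mathcal N(0,I_n),\qquad \phi=\sqrt n\,v\cdot\omega+\beta e \pmod 1,$$
where $e\sim\mathcal N(0,1)$ is independent of $\omega$. In a *null* sample, $\phi$ is uniform and independent of $\omega$.

**Assumption 1.** *For every constant $k>0$ and $\beta=n^{-k}$, no randomized $\mathrm{poly}(n)$-time algorithm distinguishes planted samples with a uniformly random secret from null samples, with advantage $1/2$ for all large $n$.*

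Bruna et al. [2] prove that such an algorithm would give polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP within factor $\tilde O(n/\beta)$. In their normalization our frequency is $\sqrt{2\pi n}$, which exceeds the $2\sqrt n$ they require.

## 3 A Lower Bound for Polynomial-Time Learners

In this section, implicit constants depend only on $d$.

The idea is to label a sample according to a narrow copy of $\psi$, evaluated at $\phi$. Along the hidden direction, this places a wavelet at every integer. We then hide the scale of $\omega$ from the learner. An uncertain scale barely affects the wavelet at zero. It spreads every other wavelet over a range much larger than its width, and the vanishing moments then erase it.

**Theorem 1.** *Suppose Assumption 1 holds. Fix an even $d\ge2$, a rational $\lambda\in[0,1]$, and $C,\zeta>0$. There is a constant $K$ such that, with $\epsilon=n^{-K}$ and $L=\epsilon^{-\lambda}$, no polynomial-time algorithm learns $\mathrm{Ridge}_{L,d}$ under the uniform distribution from $n^CS^{1-\zeta}$ examples for all large $n$.*

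Let $R$ be the length of a standard Gaussian vector in $\mathbb R^{n+2}$. Its density $p(r)$ is proportional to $r^{n+1}e^{-r^2/2}$. Define
$$\Psi(t)=\mathrm E[\psi(Rt)].$$
We first need to know that this smoothed wavelet is a legal profile and is not too small.

**Lemma 2.** *The function $\Psi$ is $\sqrt{n+2}$-Lipschitz, $|\Psi|\le1/2$, and $\int_{-1}^1\Psi^2=\Omega(1/\sqrt n)$. For every $c$, we have $\{\Psi\le c\}=\{q\le0\}$ for a polynomial $q$ of degree at most $d$.*

We prove this in Section 3.1. The next lemma shows that the other wavelets disappear. For $0<\delta\le1/2$, let
$$\psi_\delta(z)=\sum_{j\in\mathbb Z}\psi\big((z-j)/\delta\big).$$
This function is odd, 1-periodic, $(1/\delta)$-Lipschitz and bounded by $1/2$.

**Lemma 3.** *For every real $u$, $\ \big|\mathrm E[\psi_\delta(Ru)]-\Psi(u/\delta)\big|=O(n^d\delta^d)$.*

*Proof.* By oddness we may take $u>0$. The term $j=0$ is $\Psi(u/\delta)$, and the terms $j<0$ vanish. The density of $Ru$ is $p_u(z)=p(z/u)/u$, so for $z>0$,
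$$|p_u^{(d-1)}(z)|\le Hz^{-d},\qquad\text{where } H=\sup_{r>0}r^d|p^{(d-1)}(r)|.$$
For $j\ge1$, Lemma 1(b) lets us subtract from $p_u$ its Taylor polynomial of degree $d-2$ at $j$. Since $z\ge j/2$ on the support of the $j$th term,
$$\left|\int\psi\big((z-j)/\delta\big)\,p_u(z)\,dz\right|\le H\delta^d(j/2)^{-d}.$$
These bounds sum to $O(H\delta^d)$, because $d\ge2$.

It remains to bound $H$. We have $rp'(r)=(n+1-r^2)p(r)$. By induction, $r^kp^{(k)}(r)$ equals $p(r)$ times a fixed polynomial of total degree $k$ in $n$ and $r^2$. Also, for $i<d$,
$$\sup_r r^{2i+1}p(r)\le\int_0^\infty\big|(r^{2i+1}p)'\big|\,dr=\mathrm E\big[R^{2i}\,|n+2+2i-R^2|\big]=O(n^{i+1}).$$
Taking $k=d-1$ gives $H=O(n^d)$. □

*Proof (of Theorem 1).* Take an integer $K>\max\{6d,(C+6d)/\zeta\}$ and suppose that such a learner exists. Set
$$a=L\sigma/2\le1/2,\qquad\delta=n^2\sigma\le1/n,\qquad\beta=\epsilon^{d+1}\le\delta^{d+1}.$$
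Note that $\beta$ is inverse polynomial in $n$.

Given a sample $(\omega,\phi)$, draw a fresh $\omega'\sim\mathcal N(0,I_2)$ and let $R=\|(\omega,\omega')\|$. Output
$$x=\omega/R,\qquad y\sim\mathrm{Bernoulli}\big(\tfrac12+a\psi_\delta(\phi)\big).$$
The vector $(\omega,\omega')/R$ is uniform on the sphere in $\mathbb R^{n+2}$ and independent of $R$. Deleting two coordinates of such a vector gives a uniform point of $B$. Thus $x$ is uniform on $B$ and independent of $R$.

For null samples, $\mathrm E[y|x]=1/2$. For planted samples, consider
$$f(x)=\tfrac12+a\,\Psi\big(\sqrt n\,v\cdot x/\delta\big)\in[\tfrac14,\tfrac34].$$
By Lemma 2 its Lipschitz constant is at most $a(n+1)/\delta\le L$, and $f\in\mathrm{Ridge}_{L,d}$. By Lemma 2 and (1), for large $n$,
$$\mathrm E(f-\tfrac12)^2\ge\frac{3a^2\delta}{8\sqrt n}\int_{-1}^1\Psi^2=\Omega(n\epsilon)\ge16\epsilon.\tag{2}$$

Now $\phi=R\sqrt n\,v\cdot x+\beta e$ modulo 1. Removing the noise changes the expectation of $\psi_\delta(\phi)$ by at most $\beta/\delta\le\delta^d$. So Lemma 3 gives, for every $x$,
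$$\big|\mathrm E[y|x]-f(x)\big|\le\Delta,\qquad\text{where }\ \Delta^2=O(a^2n^{2d}\delta^{2d})=O(n^{6d}/S).$$
Since $S\ge\epsilon^{-2}$ and $K>6d$, we have $\Delta\le\sqrt\epsilon$ for large $n$.

The KL divergence between one of our examples and a true example for $f$ is at most $6\Delta^2$. Over $n^CS^{1-\zeta}$ examples it is $O(n^{C+6d}S^{-\zeta})=o(1)$. By Pinsker's inequality, the learner run on our examples returns $h$ with $\mathrm E(h-f)^2\le\epsilon$ with probability at least $2/3-o(1)$.

Let $T=\mathrm E[(y-\frac12)(h(x)-\frac12)]$, where $(x,y)$ is a fresh transformed sample. In the null case $T=0$ for every $h$. In the planted case, if the learner succeeds, both $h$ and $\mathrm E[y|x]$ are within $\sqrt\epsilon$ of $f$ in $L_2$. Then (2) gives
$$T\ge\|f-\tfrac12\|_2^2-2\sqrt\epsilon\,\|f-\tfrac12\|_2-\epsilon\ge7\epsilon.$$
We run the learner and $h$ with their time bounds enforced. With $O(1/\epsilon^2)$ further samples, we estimate $T$ to within $\epsilon$ with probability $0.99$. This distinguishes the two cases in time $\mathrm{poly}(n)$ with advantage above $1/2$, contradicting Assumption 1. □

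### 3.1 Proof of Lemma 2

We use Laguerre's rule of signs [11, Part V]. Let $F$ be continuous on $[0,\infty)$, of polynomial growth and not identically zero, with $k$ sign changes. Then $\int_0^\infty F(s)e^{-\ell s}\,ds$ has at most $k$ zeros $\ell>0$, counted with multiplicity. This is clear for $k=0$. For larger $k$, multiply by $e^{\ell s_0}$, where $F$ changes sign at $s_0$. Differentiating in $\ell$ replaces $F$ by $(s_0-s)F(s)$, and Rolle's theorem completes the induction.

*Proof (of Lemma 2).* The first two claims follow from Lemma 1 and $\mathrm ER\le\sqrt{n+2}$. For all real $t$ we have $\psi(t)=\psi'(0)t+O(|t|^3)$. Since $\mathrm ER^3=(n+3)\mathrm ER$,
$$\Psi(t)=t\,\mathrm E[R]\,\big(\psi'(0)+O(nt^2)\big).$$
As $\mathrm ER\ge\sqrt n$, we get $|\Psi(t)|=\Omega(\sqrt n\,|t|)$ for $|t|$ up to a small constant times $1/\sqrt n$. Integrating gives the third claim.

For $t>0$, the quantity $\Psi(t)-c$ is a positive constant times
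$$t^{-(n+2)}\int_0^\infty\big(\psi(\sqrt{2s})-c\big)\,s^{n/2}e^{-s/t^2}\,ds.$$
It is therefore analytic on $t>0$. By the rule of signs, it has no more zeros there than $\psi-c$ has sign changes there. The same holds on $t<0$.

**Case 1:** $c\ne0$. Then $\Psi(0)\ne c$, so $\Psi-c$ has at most $d$ zeros in all.

**Case 2:** $c=0$. Then $\Psi$ has at most $d/2-1$ zeros on each open half-line. Being odd, it also changes sign at $0$, and we count this zero once.

In both cases, a polynomial with these zeros and multiplicities, and a suitable leading sign, has the same sign as $\Psi-c$ everywhere. □

## 4 Learning Ridge NHFs

**Theorem 2.** *Fix an even $d\ge2$. For all sufficiently large $n$, $2^{-n}\le\epsilon\le1$ and $1\le L\le1/\epsilon$, the algorithm of Figure 1 learns $\mathrm{Ridge}_{L,d}$ under the uniform distribution in polynomial time from $n^{O(1)}S$ examples.*

In this section $n$ is large, and $X\gtrsim Y$ means $X\ge n^{-O(1)}Y$. Implicit constants again depend only on $d$.

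The algorithm estimates weighted average derivatives, as in Powell, Stock and Stoker [12]. It does so in ellipsoids that shrink along the current estimate of $v$, an idea of Hristache, Juditsky and Spokoiny [7]. The exponent comes from the following analogue of Kalai's covariance bound [8, Lemma 2].

**Lemma 4.** *Let $G:[-1,1]\to[0,1]$ be $\Lambda$-Lipschitz, and suppose every $G-t$ has at most $d$ sign changes. Let $z$ have density $\rho$, and suppose $\mathrm{var}(G(z))=\Lambda^2\theta^3$ with $\theta\ge4^{-n}$. Then some polynomial $P$ of degree at most $d$, whose coefficients have absolute sum at most $2^d$, satisfies*
$$\mathrm{cov}(G(z),P(z))\gtrsim\Lambda\theta^{d+1}.$$

The proof is in the appendix. We next turn this covariance into a direction. For a monomial $M$ of degree less than $d$, let $D_M(x)=\nabla\big((1-\|x\|^2)M(x)\big)$. On $B$ we have $\|D_M\|\le d+1$.

**Lemma 5.** *Let $G$ be Lipschitz and $\|w\|=1$. Each vector $\Gamma_M=\mathrm E[G(w\cdot x)D_M(x)]$ is a multiple of $w$. Under the hypotheses of Lemma 4, $\max_M\|\Gamma_M\|\gtrsim\Lambda\theta^{d+1}$.*

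*Proof.* Put $z=w\cdot x$. Integration by parts gives
$$\Gamma_M=-\mathrm E\big[G'(z)(1-\|x\|^2)M(x)\big]\,w.$$
For a univariate polynomial $Q$, let $\mathcal TQ=(n+1)zQ-(1-z^2)Q'$. Using $\mathrm E[1-\|x\|^2\mid z]=\frac{2}{n+1}(1-z^2)$ and integrating by parts again,
$$\mathrm E\big[G'(z)(1-\|x\|^2)Q(z)\big]=\tfrac2{n+1}\,\mathrm E[G(z)\,\mathcal TQ(z)].\tag{3}$$
In particular $\mathrm E[\mathcal TQ]=0$. Since $\mathcal Tz^j=(n+1+j)z^{j+1}-jz^{j-1}$, the polynomial $P$ of Lemma 4 satisfies $P-\mathrm EP=\mathcal TQ$ for some $Q$ of degree less than $d$ with coefficients $O(1)$. The coefficients of $Q(w\cdot x)$ have absolute sum $n^{O(1)}$. Expanding the left side of (3) into monomials proves the claim. □

Let $u$ be a unit vector and $\alpha\le n^{-2}$. For each multiple $c$ of $\alpha/n$ with $|c|\le0.95$, define the *window*
$$W=\{cu+A\tilde x\mid\tilde x\in B\},$$
where $A$ scales $u$ by $\alpha$ and scales $u^\perp$ by $b=\sqrt{1-(|c|+\alpha)^2}\ge1/4$. Then $W\subseteq B$, and $W$ has probability $p_W=\alpha b^{n-1}$. Given $x\in W$, its local coordinate $\tilde x$ is uniform on $B$. Call this family $\mathcal W(u,\alpha)$. It has at most $3n/\alpha$ members. We also regard $B$ itself as a window, with $\tilde x=x$ and $p_B=1$.

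Let $f(x)=g(v\cdot x)$ be the target. On $W\in\mathcal W(u,\alpha)$ it equals $G(w\cdot\tilde x)$, where
$$w=Av/\|Av\|,\qquad G(z)=g\big(c\,v\cdot u+\|Av\|z\big).\tag{4}$$
If $\|u-v\|\le\alpha/n$, then $\alpha/2\le\|Av\|\le2\alpha$. Write $V_W=\mathrm{var}(f(x)\mid x\in W)$.

Call $u$ *good* if $\mathrm E(f(x)-\tilde g(u\cdot x))^2\le\epsilon/20$ for some $L$-Lipschitz $\tilde g$.

**Lemma 6.** *If $\|u-v\|\le\alpha/n$ and $u$ is not good, then $p_WV_W\gtrsim\alpha\epsilon$ for some $W\in\mathcal W(u,\alpha)$.*

*Proof.* For the window $W$ with centre $c$, let $J_c=[c-2\alpha/n,\,c+2\alpha/n]$ and $\mu_c=\mathrm E[f\mid W]$. For $z\in J_c$ we have $|z-c\,v\cdot u|/\|Av\|\le6/n$. So the density of $v\cdot x$ given $x\in W$ is at least $1/(8\alpha)$ on $J_c$. Since $\alpha\le n^{-2}$, we also have $b^{n-1}\ge\rho(z)/(2\sqrt n)$ there. Hence
$$p_WV_W\ge\frac1{16\sqrt n}\int_{J_c}(g-\mu_c)^2\rho.$$
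By (1), $|u\cdot x|\le0.95$ except with probability $3^{-n}\le\epsilon/40$. When it holds, $u\cdot x$ and $v\cdot x$ lie in a common $J_c$. Both variables have density $\rho$, so
$$\frac\epsilon{20}<\mathrm E\big(g(v\cdot x)-g(u\cdot x)\big)^2\le\frac\epsilon{40}+4\sum_c\int_{J_c}(g-\mu_c)^2\rho.$$
The sum has at most $3n/\alpha$ terms, and the lemma follows. □

> **Direction**$(\mathcal W)$. Draw $m$ fresh examples. For each $W\in\mathcal W$ with $p_W\ge1/m$ and each monomial $M$ of degree less than $d$, compute
> $$U_{W,M}=\frac1{m\sqrt{p_W}}\sum_{i:\,x_i\in W}y_iD_M(\tilde x_i).$$
> Return the direction $\hat w$ of the longest of these vectors, together with its window.
>
> 1. Let $u_0$ be the direction returned for $\{B\}$. Put $\alpha_j=2^{-j}n^{-2}$.
> 2. For $j=0,1,\dots$, as long as $L\alpha_j>\sqrt{\epsilon/20}$:
>    - (a) Call Direction$(\mathcal W(u_j,\alpha_j))$, and let $b$ belong to the returned window.
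>    - (b) Write $\hat w=\hat w_1u_j+\hat w_\perp$ with $\hat w_\perp\perp u_j$.
>    - (c) Let $u_{j+1}$ be the unit vector along $u_j+(\alpha_j/b)\,\hat w_\perp/\hat w_1$.
> 3. For each $u_j$, split the range of $u_j\cdot x$ into bins of width $\sqrt{\epsilon/20}/L$. Using $m$ fresh examples, predict the average label in each bin.
> 4. Output the predictor of least squared error on $m$ further examples.

**Fig. 1.** A learner for ridge NHFs. Here $m=\lceil n^{k}S\rceil$ for a large constant $k$. Undefined directions and averages are set arbitrarily.

*Proof (of Theorem 2).* There are $O(n)$ calls to Direction, each with $\mathrm{poly}(n,1/\epsilon)=2^{O(n)}$ windows. This gives the bounds on time and examples.

The mean of $U_{W,M}$ is $\sqrt{p_W}\,\Gamma_M$, where $\Gamma_M$ is formed from the restriction of $f$ to $W$. Each coordinate of $U_{W,M}$ is an average of $m$ independent terms with second moment $O(1)$ and size $O(\sqrt m)$. By Bernstein's inequality and a union bound, with probability $0.99$ every $U_{W,M}$ in every call is within $O(n^{3/2}/\sqrt m)$ of its mean. Assume that this happens.

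Call a window *strong* if $p_W\max_M\|\Gamma_M\|^2\gtrsim1/S$, with the implicit exponent supplied below. For $k$ large enough, a strong window has $p_W\ge1/m$, and its longest mean exceeds the estimation error by a factor of $n^5$. So a call that includes a strong window returns $\hat w$ within $n^{-4}$ of $\pm w$, where $w$ belongs to the returned window.

We claim that some $u_j$ is good. Suppose not. Then $\mathrm{var}(f)>\epsilon/20$, so Lemma 5 applies to $B$ with $\Lambda=L$ and $\theta\gtrsim\sigma\ge2^{-n}$. Thus $B$ is strong. Replacing $v$ by $-v$ and reflecting $g$ if necessary, we have $\|u_0-v\|\le\alpha_0/n$.

Suppose inductively that $\|u_j-v\|\le\alpha/n$, where $\alpha=\alpha_j$. Take the window given by Lemma 6. On it we may use $\Lambda=2\alpha L$. Since $p_W\le\alpha$, we have $V_W\gtrsim\epsilon$, and so $\theta^3=V_W/\Lambda^2\gtrsim\sigma^3/\alpha^2$. In particular $\theta\ge4^{-n}$. Lemma 5 now gives
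$$p_W\max_M\|\Gamma_M\|^2\gtrsim p_WV_W\,\theta^{2d-1}\gtrsim\epsilon\sigma^{2d-1}\alpha^{1-2(2d-1)/3}\ge1/S.$$
This window is strong, so the call returns $\hat w$ within $n^{-4}$ of $\pm w$.

By (4), $v$ is the unit vector along $u_j+(\alpha/b)\,w_\perp/w_1$, and $\|w_\perp/w_1\|\le2/n$. It follows that
$$\|u_{j+1}-v\|=O(\alpha n^{-4})\le\alpha_{j+1}/n.$$
This completes the induction. The last $u_j$ then satisfies $L\|u_j-v\|\le\sqrt{\epsilon/20}$ and is good, a contradiction.

For a good $u_j$, the best function that is constant on the bins has error at most $\epsilon/5$. Estimating the $O(L/\sqrt\epsilon)$ bin means adds expected error $O(L/(m\sqrt\epsilon))$. Since $S\ge L^2/\epsilon^2$, this is at most $\epsilon/5$ with probability $0.99$. With probability $0.99$, step 4 estimates all the squared errors to within $\epsilon/5$. The output then has error at most $4\epsilon/5$. □

## 5 A Lower Bound for Statistical Queries

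A statistical query is a function $\chi:B\times\{0,1\}\to[-1,1]$. It is answered by a number within $\tau$ of $\mathrm E[\chi(x,y)]$. The *statistical query complexity* of a class is the least value of $k/\tau^2$ over learners making $k$ queries of tolerance $\tau$.

**Theorem 3.** *Let $n$ and $d$ be even with $d>n/2$, and suppose $\delta=3(d+1)^2\epsilon^{1/3}\le1/n$. Under the uniform distribution, the statistical query complexities of $\mathrm{Ridge}_{1,d}$ and $\mathrm{NHF}_{1,d}$ are at least $\frac23(2\delta)^{-(n-1)}-1$ and at most $\epsilon^{-O(n)}$.*

For $d=n$ and $\epsilon\le(4n)^{-12}$ we have $2\delta\le\epsilon^{1/6}$ and $2^n\le N\le4^n$. So the theorem implies Result 3.

Let $r_v(x)=\delta\,\psi(v\cdot x/\delta)$. These functions are exactly orthogonal, even for very close directions.

**Lemma 7.** *Under the hypotheses of Theorem 3, if $v,v'$ are unit vectors with $\|v-v'\|\ge2\delta$ and $\|v+v'\|\ge2\delta$, then $\mathrm E[r_vr_{v'}]=0$.*

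*Proof.* Project $x$ to a point $\xi$ in the plane spanned by $v$ and $v'$. On the unit disk, its density is proportional to $(1-\|\xi\|^2)^{(n-2)/2}$, a polynomial of degree $n-2$.

The product $r_vr_{v'}$ is supported on the parallelogram $|v\cdot\xi|,|v'\cdot\xi|\le\delta$. Its vertices have norm $2\delta/\|v\pm v'\|\le1$, so it lies in the disk. In the coordinates $z=v\cdot\xi$ and $z'=v'\cdot\xi$, the expectation is therefore a linear combination of the products
$$\int z^i\psi(z/\delta)\,dz\int z'^{\,j}\psi(z'/\delta)\,dz',\qquad i+j\le n-2.$$
Here $\min(i,j)\le n/2-1\le d-2$, so every product vanishes by Lemma 1(b). □

*Proof (of Theorem 3).* Take a maximal set of unit vectors that pairwise satisfy the condition of Lemma 7, and let $J$ be its size. The caps of Euclidean radius $2\delta$ around these vectors and their negatives cover the sphere. Each cap has normalized area at most $\frac12(2\delta)^{n-1}$, so $J\ge(2\delta)^{-(n-1)}$.

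By Lemma 1, each $f_v=\frac12+r_v$ lies in $\mathrm{Ridge}_{1,d}$. By Lemma 1 and (1),
$$\tfrac14\ge\mathrm E[r_v^2]\ge\frac{\delta^3}{4(d+1)^6}>2\epsilon.$$
By orthogonality, a hypothesis has error at most $\epsilon$ for at most one of these targets.

Changing the target from the constant $1/2$ to $f_v$ changes $\mathrm E[\chi]$ by $\mathrm E[r_v(x)(\chi(x,1)-\chi(x,0))]$. By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $1/\tau^2$ of the vectors $v$.

We finish with the usual argument [1, 14]. Fix the learner's coins and answer every query as for the constant target. These answers are valid for all but $k/\tau^2$ of the targets, and the resulting output suits at most one. Averaging over the coins gives $\frac23J\le k/\tau^2+1$.

For the upper bound, partition $B$ into $J'\le(9/\sqrt\epsilon)^n$ cells of diameter at most $\sqrt\epsilon/2$. For each cell $C$, query $\Pr[x\in C]$ and $\mathrm E[yI(x\in C)]$ with tolerance $\epsilon^{3/2}/(64J')$. Predict the second answer divided by the first, clipped to $[0,1]$. Cells of probability below $\epsilon/(4J')$ contribute error at most $\epsilon/4$ in total. On all other cells the prediction is within $\frac34\sqrt\epsilon$ of $f$. □

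## 6 Conclusions and future work

With a degree-$d$ kernel, the exponent of $1/\epsilon$ for efficient learning must grow linearly in $d$, assuming continuous LWE is hard. This holds for 1-Lipschitz targets under the uniform distribution. For ridge targets and even $d$ we have found the exponent exactly.

Two questions remain. Theorem 2 covers only ridge functions, and the full class $\mathrm{NHF}_{L,d}$ may need a larger exponent. Also, our hard instances have $\epsilon$ polynomially small in $n$, and we have not tracked the $\mathrm{poly}(n)$ factors. It would be interesting to determine the joint dependence on $n$ and $\epsilon$.

## A Additional Proofs

*Proof (of Lemma 1).* On $[-1,1]$, $\psi$ is an odd polynomial of degree $d+1$. It vanishes at $\pm1$, and by Rolle's theorem at $d-1$ interior points. These are all its roots, so they are simple, and in particular $\psi'(0)\ne0$. The derivative has exactly one root between consecutive roots of $\psi$. This gives $d$ unimodal lobes of alternating sign.

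For $c\ge0$, the set $\{\psi>c\}$ is a union of at most $d/2$ bounded open intervals. For $c<0$, the set $\{\psi\le c\}$ is a union of at most $d/2$ compact intervals. Part (c) follows by placing the roots of $q$ at the endpoints. Part (b) follows by integrating by parts.

Since $\psi$ is 1-Lipschitz and vanishes at $0$ and $\pm1$, its maximum $H$ is at most $1/2$. Markov's inequality for polynomials gives $1\le(d+1)^2H$. The Lipschitz condition gives $\int\psi^2\ge\frac23H^3$. This proves (a). □

*Proof (of Lemma 4).* Note that $\theta\le1$, since $\mathrm{var}(G(z))\le\Lambda^2$.

Let $r$ be any $\Lambda$-Lipschitz function on $[-1,1]$ that has a zero, has $k\le d$ sign changes, and satisfies $\mathrm E[r^2]\ge\Lambda^2\theta^3/2$. Choose zeros $z_1<\dots<z_k$ of $r$ and a sign so that $P_r=\pm\prod_i(z-z_i)$ satisfies $rP_r\ge0$. Put $\kappa=n^{-2}$. We first show that
$$\mathrm E[rP_r]\gtrsim\Lambda\theta^{d+1}\qquad\text{if }k<d,\text{ or if }k=d\text{ and }z_d-z_1\ge\kappa.\tag{5}$$

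Let $D(z)$ be the distance from $z$ to the nearest $z_i$, or to some fixed zero of $r$ if $k=0$. Then $|r|\le\Lambda D$, and in both cases of (5) we have $|P_r|\gtrsim D^{d-1}$. Let $\theta'=\theta/(8d\sqrt n)^{1/3}$. Since $\rho\le\sqrt n$, the set $\{D\le\theta'\}$ contributes at most $2d\sqrt n\,\Lambda^2\theta'^3=\Lambda^2\theta^3/4$ to $\mathrm E[r^2]$. Off this set, $|r|D^{d-1}\ge\theta'^{\,d-2}r^2/\Lambda$. Taking expectations proves (5).

Now take $r=G-\mathrm EG$, so that $|r|\le2\Lambda$, and let $s=\mathrm E[rP_r]$. By (5), we may assume $k=d$ and $z_d-z_1<\kappa$. Our plan is to remove one sign change at a cost of $n^{O(1)}s$.

Let $J=(z_1-\kappa,\,z_d+\kappa)$. Outside $J$ we have $|P_r|\ge\kappa^d$, so
$$\mathrm E\big[|r|\,I(z\notin J)\big]\le\kappa^{-d}s.\tag{6}$$
If at least half of $\mathrm E[r^2]$ comes from outside $J$, then (6) gives $s\gtrsim\Lambda\theta^3\ge\Lambda\theta^{d+1}$, and we are done.

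Otherwise $\Pr[z\in J]\ge\theta^3/8\ge64^{-n}/8$. By (1), for large $n$ the interval $[z_1-2\kappa,\,z_d+2\kappa]$ then stays a constant distance from $\pm1$. So $\rho$ lies between $\rho_0$ and $2\rho_0$ on it, for some $\rho_0>0$. By (6), there are points $z_-\in[z_1-2\kappa,\,z_1-\kappa]$ and $z_+\in[z_d+\kappa,\,z_d+2\kappa]$ with
$$|r(z_\pm)|\le\eta,\qquad\text{where }\eta=\kappa^{-d-1}s/\rho_0.$$
Define $\tilde r=\mathrm{sign}(r)\max(|r|-\eta,0)$ on $[z_-,z_+]$, and $\tilde r=0$ elsewhere. This function is $\Lambda$-Lipschitz, and
$$\mathrm E|r-\tilde r|\le\kappa^{-d}s+10\kappa\rho_0\eta=11\kappa^{-d}s.\tag{7}$$

We claim that $\tilde r$ has fewer than $d$ sign changes. If not, there are $d+1$ points of $(z_-,z_+)$ at which $r$ alternates in sign and $|r|>\eta$. Because $d$ is even, the first and last have the same sign, say positive. Take $\eta'$ slightly larger than $\eta$. Then $r-\eta'$ alternates on these points together with $z_-$ and $z_+$. That makes $d+2$ sign changes, contrary to the hypothesis on $G$.

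Finally, $\mathrm E[\tilde r^2]\ge\Lambda^2\theta^3-4\Lambda\,\mathrm E|r-\tilde r|$. If $\mathrm E[\tilde r^2]<\Lambda^2\theta^3/2$, then (7) again gives $s\gtrsim\Lambda\theta^3$. Otherwise (5) applies to $\tilde r$, and together with (7) it gives
$$\mathrm E[rP_{\tilde r}]+11\cdot2^d\kappa^{-d}s\ \ge\ \mathrm E[\tilde rP_{\tilde r}]\ \gtrsim\ \Lambda\theta^{d+1}.$$
Hence one of $P_r$ and $P_{\tilde r}$ has the required covariance with $G$. □
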